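# Percentile Regret in Uncertain Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study Markov decision processes with random reward parameters and seek the strategy whose parametric regret is smallest at a prescribed confidence level β. This is minimax regret with the uncertainty set chosen optimally among all sets of probability at least β. The criterion is not convex. We prove that for Gaussian rewards, of any dimension and covariance, it nevertheless has a fully polynomial randomized approximation scheme at every fixed β > 1/2. Unless NP ⊆ BPP, this threshold is exact: at β = 1/2 there is an approximation scheme but no fully polynomial one, and below 1/2 there is none. A single exponentially distributed reward rules out an approximation scheme at every β.**

## I. Introduction

When the rewards of a Markov Decision Process (MDP, cf. [2]) are uncertain, a strategy can be judged by how far it falls behind the strategy that is optimal for the true rewards. Xu and Mannor [1] call this shortfall the *parametric regret* and give two ways to control it. The first minimizes the largest regret over an uncertainty set. This yields a guarantee, but they show that even evaluating it is NP-hard. The second trades off the mean and variance of the regret under a prior. This is tractable, but it controls only two moments.

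The natural criterion between the two is the smallest regret that can be guaranteed with probability $\beta$. For *performance*, the corresponding percentile criterion is NP-hard in general, and is a second-order cone program when the rewards are Gaussian and $\beta\ge1/2$ [3], [4]. The latter result uses the fact that performance is itself Gaussian. Regret is a maximum of exponentially many correlated Gaussian variables, and its percentile can have several local minima.

The percentile of the regret appears in facility location [5] and in inverse reinforcement learning [6]. In [7] the percentile is replaced by conditional value at risk, partly for tractability. The closest work is that of Petrik, Tennenholtz and Ghavamzadeh [8], who pose our problem for Gaussian linear bandits, i.e., for one state. They minimize conic upper bounds in which standard deviations are inflated by a factor that grows with the dimension or the number of actions. To our knowledge, no fully polynomial scheme was known even for one state.

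Our contributions are the following:

- In Section II we define the Minimal Percentile Regret (MPR) strategy and state its approximability under Gaussian rewards at every fixed confidence level.
- In Section III we prove hardness for $\beta\le1/2$, and for every $\beta$ under independent log-concave rewards.
- In Section IV we give a fully polynomial scheme for every fixed $\beta>1/2$. It rests on a dichotomy. In a ball containing the optimum, either the smoothed probability of meeting the target is concave once a bounded number of coordinates are fixed, or those coordinates lead to a smaller ball containing the optimum.

Some ingredients have precedents. Polar coordinates are used in [9] to prove convexity of chance constraints at high confidence. Convexity of inverse radial functions is familiar from Busemann-type theorems and shadow systems [10]. Enumerating over the large eigenspace of a matrix built from Hermite coefficients is an idea from agnostic learning [11]. As in [1], the dynamics are known throughout.

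### A. Preliminaries and Notations

An uncertain MDP (*uMDP*) has finite state and action sets, known transitions and initial distribution, and a random reward vector $\mathbf r$ with law $\mu$. It is either discounted or of finite horizon, in which case time is part of the state. We write $n$ for the size of the instance.

A strategy $\pi$ has performance $\mathbf r^\top\mathbf x$, where $\mathbf x$ is its state-action frequency vector. These vectors form a polytope $\mathcal X$ with an explicit linear description. Every $\mathbf x\in\mathcal X$ is realized by the stationary strategy $\pi(a|s)\propto x(s,a)$ [2], so we identify strategies with points of $\mathcal X$. Let $P^*(\mathbf r)\triangleq\max_{\mathbf x\in\mathcal X}\mathbf r^\top\mathbf x$.

A uMDP is *Gaussian* if $\mathbf r=\mathbf m+B\mathbf g$ with $\mathbf g\sim N(0,I_d)$. The standard normal distribution function and density are $\Phi$ and $\varphi$, and $\mathcal N$ is standard Gaussian measure. Inside an expectation, $z$ is a standard normal scalar. The closed Euclidean ball is $\mathcal B(\mathbf c,R)$.

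We use real arithmetic. Gaussian sampling, evaluation of $\Phi$ and $\varphi$, eigendecomposition, and convex programs with explicit linear and quadratic data are treated as exact polynomial-time primitives. We rely on the following results.

- **(F1)** (Ehrhard [12].) If $K_0,K_1$ are convex sets with measures in $(0,1)$, then $\lambda\mapsto\Phi^{-1}(\mathcal N((1-\lambda)K_0+\lambda K_1))$ is concave on $[0,1]$.
- **(F2)** ([13].) The closed $s$-neighborhood of a closed set $K$ has measure at least $\Phi(\Phi^{-1}(\mathcal N(K))+s)$. A 1-Lipschitz function of $\mathbf g$ has variance at most 1.
- **(F3)** ([14].) If $q$ is a polynomial of degree at most two with $\mathbb Eq(z)^2=1$, then $\Pr\{|q(z)|\le\tau\}\le C\sqrt\tau$ for an absolute constant $C$.
- **(F4)** ([15].) Consider a concave function on a compact convex set of diameter at most $2R$, with unbiased gradient estimates of second moment at most $d$. After $N$ steps, averaged projected stochastic gradient ascent has expected optimality gap at most $2R\sqrt{d/N}$.
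- **(F5)** ([16].) An empirical distribution function from $N$ samples has uniform error above $\epsilon$ with probability at most $2\exp(-2N\epsilon^2)$.

## II. Percentile Regret in MDPs

In this section we define the criterion and state the main results.

*Definition 2.1:* The *regret* of $\mathbf x\in\mathcal X$ is the random variable $Z_{\mathbf x}\triangleq P^*(\mathbf r)-\mathbf r^\top\mathbf x$. For $\beta\in(0,1)$, its *percentile regret* is
$$Q_\beta(\mathbf x)\triangleq\min\{t:\Pr(Z_{\mathbf x}\le t)\ge\beta\}=\min_{\mathcal R:\,\mu(\mathcal R)\ge\beta}\ \sup_{\mathbf r\in\mathcal R}\{P^*(\mathbf r)-\mathbf r^\top\mathbf x\}.$$

*Definition 2.2:* An *MPR strategy* attains $Q^*_\beta\triangleq\inf_{\mathbf x\in\mathcal X}Q_\beta(\mathbf x)$. Let $\sigma$ be the largest standard deviation of $\mathbf r^\top(\mathbf x-\mathbf x')$ over $\mathbf x,\mathbf x'\in\mathcal X$. A strategy is *$\epsilon$-optimal* if $Q_\beta(\mathbf x)\le Q_\beta^*+\epsilon\sigma$.

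The criterion need not be quasi-convex, even for $\beta>1/2$. Take $\beta=0.6$ and a single decision between rewards $z$ and $-z$. Each pure action has percentile regret $2\Phi^{-1}(0.6)\approx0.51$, while their equal mixture has $\Phi^{-1}(0.8)\approx0.84$.

### A. Stationary optimal strategies

*Lemma 2.3:* A stationary MPR strategy exists.

*Proof:* By compactness, take $\mathbf x_k\to\mathbf x$ in $\mathcal X$ with $t_k\triangleq Q_\beta(\mathbf x_k)\to Q^*_\beta$. Pointwise, $\limsup_k\mathbf 1(Z_{\mathbf x_k}\le t_k)\le\mathbf 1(Z_{\mathbf x}\le Q_\beta^*)$. Fatou's lemma gives $\Pr(Z_{\mathbf x}\le Q^*_\beta)\ge\beta$. ■

### B. Main results

*Theorem 2.4:* For every $\kappa\in(0,1/2)$ there are a constant $C(\kappa)$ and a randomized algorithm with the following property. Given a Gaussian uMDP, $\beta\in[\frac12+\kappa,1)$ and $\epsilon\in(0,\frac12)$, it runs in time $\mathrm{poly}(n)\,\epsilon^{-C(\kappa)}$ and returns a stationary strategy $\mathbf x$ that satisfies, with probability at least $0.9$,
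$$Q_{\beta-\epsilon}(\mathbf x)\le(1+\epsilon)\,Q^*_\beta.\tag{1}$$

The proof is in Section IV. It uses only that $\mathcal X$ is an explicitly given polytope, so it also covers linear bandits and linear programs with Gaussian objectives. The next theorem removes the loss of confidence in (1) and shows that the range of $\beta$ is exact.

*Theorem 2.5:* Fix $\beta\in(0,1)$, and consider randomized algorithms that find an $\epsilon$-optimal strategy of a Gaussian uMDP.

1) If $\beta>1/2$, time $\mathrm{poly}(n,1/\epsilon)$ suffices.
2) If $\beta=1/2$, time $\mathrm{poly}(n)$ suffices for each fixed $\epsilon$, but time $\mathrm{poly}(n,1/\epsilon)$ does not unless NP ⊆ BPP.
3) If $\beta<1/2$, there is a fixed $\epsilon>0$ for which time $\mathrm{poly}(n)$ does not suffice unless NP ⊆ BPP.

*Proof:* The negative statements follow from Theorem 3.1 below. For the positive ones, $Z_{\mathbf x}$ is $\sigma$-Lipschitz in $\mathbf g$, so (F2) gives
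$$Q_{\beta_2}(\mathbf x)\le Q_{\beta_1}(\mathbf x)+\sigma\big[\Phi^{-1}(\beta_2)-\Phi^{-1}(\beta_1)\big],\qquad\beta_1\le\beta_2.\tag{2}$$
A strategy optimal for $\mathbf m$ has regret at most $\sigma\|\mathbf g\|$. Markov's inequality then gives $Q^*_\beta\le\sigma\sqrt{d/(1-\beta)}$. Together with (2), this shows that (1) at accuracy $c_\beta\epsilon/\sqrt d$ implies $\epsilon$-optimality, for a small constant $c_\beta>0$. This proves 1).

For 2), choose $\beta'>1/2$ with $\Phi^{-1}(\beta')\le\epsilon/2$, and let $\mathbf x$ be $(\epsilon/2)$-optimal at level $\beta'$. By (2),
$$Q_{1/2}(\mathbf x)\le Q_{\beta'}(\mathbf x)\le Q^*_{\beta'}+\epsilon\sigma/2\le Q^*_{1/2}+\epsilon\sigma.\qquad■$$

## III. Computational Complexity

This section derives all the negative results from one construction.

*Theorem 3.1:* Fix $\beta\in(0,1)$. For uMDPs with horizon three and independent rewards, finding an $\epsilon$-optimal strategy is NP-hard in each of the following cases.

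1) $\beta<1/2$, the rewards are Gaussian, and $\epsilon$ is a small constant.
2) $\beta$ is arbitrary, one reward is an affine function of an exponential variable, the others are Gaussian, and $\epsilon$ is a small constant.
3) $\beta=1/2$, the rewards are Gaussian, and $\epsilon$ is a suitable inverse polynomial in $n$.

*Proof:* Take a multigraph with vertex set $V$ and $\ell$ arbitrarily oriented edges. By repeating all edges equally often, we may assume that $\ell$ is a large perfect square. For $\boldsymbol\xi\in[-1,1]^V$ let
$$c(\boldsymbol\xi)\triangleq\frac1{4\ell}\sum_{e=(u,v)}(\xi_u-\xi_v)^2 .$$
Since $c$ is convex, any $\boldsymbol\xi$ can be rounded, one coordinate at a time, to a cut of no smaller value. Let $\boldsymbol\xi^*$ be a maximum cut, so that $c(\boldsymbol\xi^*)\ge1/2$. Call $\boldsymbol\xi$ *poor* if $c(\boldsymbol\xi)<c(\boldsymbol\xi^*)-1/40$. Approximating Max-Cut within a fixed ratio above $16/17$ is NP-hard [17]. Hence it is NP-hard to find a $\boldsymbol\xi$ that is not poor.

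**Step 1: The uMDP.** The construction is undiscounted. It has two parameters, a random variable $\zeta$ and a number $\nu\in\{0,1/\ell\}$. For each edge $e$ and sign $s$ there is a terminal state $(e,s)$ paying $\sqrt\ell\,g_{e,s}$. The initial state has two actions.

The first action leads to vertex $u$ with probability $\deg(u)/(2\ell)$. There the strategy picks a sign $s$, and an incident edge $e$ is drawn uniformly. The process moves to $(e,s)$ if $u$ is the first endpoint of $e$, and to $(e,-s)$ otherwise. If $\xi_u$ is the mean sign at $u$, this action has value $\mathbf y^\top\mathbf g$, where for $e=(u,v)$
$$y_{e,s}=\frac{2+s(\xi_u-\xi_v)}{4\sqrt\ell},\qquad\|\mathbf y\|^2=\frac{1+c(\boldsymbol\xi)}2 .$$

The second action pays $\zeta-\ell$. With probability $\nu$ it leads to a uniform edge $e$, where the strategy chooses between $(e,+)$ and $(e,-)$. Otherwise it leads to one of $\ell^9$ further states, drawn uniformly. Each of these has two terminating actions with independent centered Gaussian rewards of standard deviation $4\ell/(1-\nu)$. In all three cases $\zeta$ will have bounded variance, so $\sigma=O(1)$.

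**Step 2: The regret.** Define
$$h(\mathbf g)\triangleq\ell^{-1/2}\sum_e\max(g_{e,+},g_{e,-}),\qquad Y_{\boldsymbol\xi}\triangleq\zeta+\nu h(\mathbf g)-\mathbf y^\top\mathbf g,$$
and let $b\triangleq(4/\sqrt\pi-1)\ell\ge\ell$. Fix a stationary strategy $\mathbf x$ with mean signs $\boldsymbol\xi$. Its value for the second action is at most $\zeta-\ell+\nu h(\mathbf g)+X_1$. The best value of that action given the rewards is $\zeta+b+\nu h(\mathbf g)+X_2$. Here $X_1$ and $X_2$ are centered, with variance at most $16\ell^{-7}$.

Let $\chi\triangleq\ell^{-2}$. For large $\ell$, with probability at least $1-\chi$,
$$|X_1|,|X_2|\le\chi,\qquad|\zeta|\le\ell/4,\qquad\max_{e,s}|g_{e,s}|\le\sqrt\ell/4 .$$
On this event the first action has value in $[-\ell/4,\ell/4]$ however it is continued. The second action has value below this interval under $\mathbf x$, and above it under the best continuation. Thus $Z_{\mathbf x}\ge b+Y_{\boldsymbol\xi}-\chi$. If $\mathbf x$ always takes the first action, also $Z_{\mathbf x}\le b+Y_{\boldsymbol\xi}+\chi$. Writing $q_\alpha(\boldsymbol\xi)$ for the $\alpha$-quantile of $Y_{\boldsymbol\xi}$, we obtain
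$$Q_\beta(\mathbf x)-Q^*_\beta\ge q_{\beta-\chi}(\boldsymbol\xi)-q_{\beta+\chi}(\boldsymbol\xi^*)-2\chi.\tag{3}$$
It remains to bound (3) from below for poor $\boldsymbol\xi$.

**Step 3: Cases 1 and 2.** Take $\nu=0$. Then $Y_{\boldsymbol\xi}$ has the law of $\zeta+\sqrt v\,z$ with $v=\|\mathbf y\|^2\in[\frac12,1]$. Its $\alpha$-quantile $q(\alpha,v)$ is jointly continuous. Suppose that $q(\beta,\cdot)$ is strictly decreasing. By compactness, (3) then exceeds a positive constant for all poor $\boldsymbol\xi$ and large $\ell$, as required.

In Case 1 take $\zeta=0$. Then $q(\beta,v)=\sqrt v\,\Phi^{-1}(\beta)$ is strictly decreasing.

In Case 2 let $-\zeta$ be exponential with mean $\Lambda$. The density of $\zeta+\sqrt v\,z$ is
$$p(t)=\Lambda^{-1}\exp\!\Big(\frac t\Lambda+\frac v{2\Lambda^2}\Big)\Phi(u),\qquad u=-\frac t{\sqrt v}-\frac{\sqrt v}\Lambda .$$
The heat equation gives, at $t=q(\beta,v)$,
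$$\partial_vq=-\tfrac12\,\partial_t\log p=-\tfrac12\Big[\frac1\Lambda-\frac{\varphi(u)}{\sqrt v\,\Phi(u)}\Big].$$
As $\Lambda\to\infty$, we have $q(\beta,v)/\Lambda\to\log\beta<0$ uniformly in $v$. Hence $u$ grows linearly in $\Lambda$, and $\partial_vq<0$ for a large constant $\Lambda=\Lambda(\beta)$.

**Step 4: Case 3.** Take $\zeta=0$ and $\nu=1/\ell$, so that $\chi=\nu^2$. Let $s=\|\mathbf y\|$ and $\boldsymbol\theta=\mathbf y/s$, and write $\mathbf g=z\boldsymbol\theta+\mathbf g'$ with $\mathbf g'\perp\boldsymbol\theta$. Put $\bar h=\mathbb Eh(\mathbf g')$. For $|\tau|\le\nu$, put $t=\nu\bar h+\tau$ and $a=\nu h(\mathbf g')-t$.

The function $h$ is 1-Lipschitz, so (F2) gives $\mathbb Ea^2\le2\nu^2$. Given $\mathbf g'$, the function $z\mapsto Y_{\boldsymbol\xi}-t$ equals $a$ at zero and has slopes within $\nu$ of $-s$. Its root is therefore $z^*=a/s+O(\nu|a|)$, and
$$\Pr(Y_{\boldsymbol\xi}\le t)=\mathbb E\Phi(-z^*)=\tfrac12+\varphi(0)\tau/s+O(\nu^2).$$
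Consequently $q_{1/2\pm\chi}(\boldsymbol\xi)=\nu\bar h+O(\ell^{-2})$.

The variance of $g'_{e,+}-g'_{e,-}$ is $2-\delta_e^2$, where $\delta_e=(\xi_u-\xi_v)/(2s\sqrt\ell)$. We have $\delta_e^2\le2/\ell$ and $\sum_e\delta_e^2=2c(\boldsymbol\xi)/(1+c(\boldsymbol\xi))$. Therefore
$$\bar h=\frac1{\sqrt\ell}\sum_e\sqrt{\frac{2-\delta_e^2}{2\pi}}=\sqrt{\frac\ell\pi}-\frac1{2\sqrt{\pi\ell}}\cdot\frac{c(\boldsymbol\xi)}{1+c(\boldsymbol\xi)}+O(\ell^{-3/2}).$$
So (3) is $\Omega(\ell^{-3/2})$ for poor $\boldsymbol\xi$. ■

## IV. An Algorithm for Finding the MPR Solution

We first solve a smoothed problem. For any convex $f:\mathbb R^d\to\mathbb R$, let
$$J(\mathbf y)\triangleq\mathbb E\,\Phi\big(\mathbf y^\top\mathbf g-f(\mathbf g)\big)=\Pr\{f(\mathbf g)+g_0\le\mathbf y^\top\mathbf g\},$$
where $g_0$ is an independent standard normal variable. We have $\nabla J(\mathbf y)=\mathbb E[\varphi(\mathbf y^\top\mathbf g-f(\mathbf g))\mathbf g]$. Hence $J$ is 1-Lipschitz and has unbiased gradient estimates of second moment at most $d$.

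Subsection IV-A gives a test for concavity of $J$ along a line. Subsection IV-B identifies directions that pass the test. Subsection IV-C maximizes $J$ globally, and Subsection IV-D returns to the MDP.

### A. A test for concavity

For a unit vector $\boldsymbol\theta$, define
$$F_{\mathbf y,\boldsymbol\theta}(z,w)\triangleq\mathbb E\big[\Phi(\mathbf y^\top\mathbf g-f(\mathbf g)+w)\,\big|\,\boldsymbol\theta^\top\mathbf g=z\big]\in(0,1).$$

*Theorem 4.1:* Let $\mathbf y_1=\mathbf y_0+s_1\boldsymbol\theta$ with $s_1>0$. Suppose that one of the following holds.

1) For some $a>0$, we have $F_{\mathbf y_i,\boldsymbol\theta}(z,0)\ge\Phi(a)$ for $i=0,1$ and all $|z|\le L(a)\triangleq\sqrt{3+9/(4a^2)}$.
2) $J(\mathbf y_i)\ge\Phi(\sqrt3)$ for $i=0,1$.

Then $J((1-\lambda)\mathbf y_0+\lambda\mathbf y_1)\ge(1-\lambda)J(\mathbf y_0)+\lambda J(\mathbf y_1)$ for all $\lambda\in[0,1]$.

*Proof:* A lemma reduces the claim to the plane.

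*Lemma 4.2:* The function $\Phi^{-1}\circ F_{\mathbf y,\boldsymbol\theta}$ is concave on $\mathbb R^2$, and $w\mapsto\Phi^{-1}(\mathbb EF_{\mathbf y,\boldsymbol\theta}(z,w))$ is concave on $\mathbb R$.

*Proof:* The set $\{(\mathbf g,g_0,w):f(\mathbf g)-\mathbf y^\top\mathbf g+g_0\le w\}$ is convex. Its section at $\boldsymbol\theta^\top\mathbf g=z$ and fixed $w$ has Gaussian measure $F_{\mathbf y,\boldsymbol\theta}(z,w)$. The section at a convex combination of two parameter values contains the same combination of the two sections, so (F1) gives the first claim. For the second, fix only $w$. ■

We return to the theorem. Let $\psi=\Phi^{-1}\circ F_{\mathbf y_0,\boldsymbol\theta}$, and define the closed convex sets
$$K_s\triangleq\{(z,v)\in\mathbb R^2:v\le\psi(z,sz)\}.$$
Since $F_{\mathbf y_0+s\boldsymbol\theta,\boldsymbol\theta}(z,0)=F_{\mathbf y_0,\boldsymbol\theta}(z,sz)$, we have $J(\mathbf y_0+s\boldsymbol\theta)=\mathcal N(K_s)$.

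**Step 1: A common disk.** For some $b\ge0$, both $K_0$ and $K_{s_1}$ contain the open disk
$$E\triangleq\{(z,v):z^2+v(v+b)<3\}.$$
Under 1), take $b=3/a$. Every point of $E$ then has $|z|<L(a)$ and $v<a$. Under 2), take $b=0$. A closed convex set that misses a point of $E$ lies in a half-plane of measure less than $\Phi(\sqrt3)$.

**Step 2: Inverse radii are convex.** The point $\mathbf o=(0,-b)$ lies in $E$. Thus $-b<\psi(0,0)$, and $\mathbf o$ is interior to every $K_s$. For a unit vector $\mathbf e\in\mathbb R^2$ let
$$u_s(\mathbf e)\triangleq\inf\{u>0:\mathbf o+\mathbf e/u\in K_s\}.$$
The membership condition reads $e_2-bu\le u\,\psi(e_1/u,se_1/u)$. The right side is jointly concave in $(s,u)$, because the perspective of a concave function is concave. Hence $u_s(\mathbf e)$ is convex in $s$.

**Step 3: Integration.** Polar coordinates centered at $\mathbf o$ give
$$\mathcal N(K_s)=\frac1{2\pi}\int_{\|\mathbf e\|=1}G_{\mathbf e}(u_s(\mathbf e))\,d\mathbf e,\qquad G_{\mathbf e}(u)\triangleq\int_0^{1/u}t\exp\big(-\tfrac12\|\mathbf o+t\mathbf e\|^2\big)\,dt,$$
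with $1/0=\infty$. The function $G_{\mathbf e}$ is continuous and decreasing, and
$$-G'_{\mathbf e}(1/t)=t^3\exp\big(-\tfrac12\|\mathbf o+t\mathbf e\|^2\big).$$
With $(z,v)=\mathbf o+t\mathbf e$, the logarithmic derivative of the right side in $t$ is $[3-z^2-v(v+b)]/t$. This is nonpositive once the ray has left $E$, say for $t\ge t_{\mathbf e}$. So $G_{\mathbf e}$ is concave on $[0,1/t_{\mathbf e}]$. By Step 1, this interval contains $u_0(\mathbf e)$ and $u_{s_1}(\mathbf e)$. Using Step 2,
$$G_{\mathbf e}(u_{\lambda s_1})\ge G_{\mathbf e}\big((1-\lambda)u_0+\lambda u_{s_1}\big)\ge(1-\lambda)G_{\mathbf e}(u_0)+\lambda G_{\mathbf e}(u_{s_1}).$$
Integrating over $\mathbf e$ completes the proof. ■

The algorithm uses condition 1). Condition 2) gives a structural result with a threshold independent of the dimension.

*Corollary 4.3:* In a Gaussian uMDP with $\beta>\Phi(\sqrt3)\approx0.958$, the function $Q_\beta$ is quasi-convex on every slice $\{\mathbf x\in\mathcal X:\mathbf m^\top\mathbf x=c\}$.

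*Proof:* Suppose that $\mathbf x_0,\mathbf x_1$ lie in the slice and $Q_\beta(\mathbf x_i)\le t$. Take $f(\mathbf g)=(P^*(\mathbf m+B\mathbf g)-c-t-\sqrt s)/s$. On the slice, as $s\downarrow0$,
$$J(B^\top\mathbf x/s)=\mathbb E\,\Phi\big((t+\sqrt s-Z_{\mathbf x})/s\big)\to\Pr(Z_{\mathbf x}\le t).$$
Condition 2) therefore holds for small $s$. Passing to the limit gives $\Pr(Z_{\mathbf x}\le t)\ge\beta$ on the whole segment. ■

### B. Quiet directions

We need two one-dimensional facts, both proved in Appendix I. The first says that two moments detect whether a quasi-concave function is nearly constant.

*Lemma 4.4:* There is an absolute constant $C_0$ with the following property. If $F:\mathbb R\to[0,1]$ is quasi-concave and
$$(\mathbb E[zF(z)])^2+\tfrac12(\mathbb E[(z^2-1)F(z)])^2\le\delta,$$
then $\mathbb E|F(z)-\mathbb EF(z)|\le C_0\delta^{1/6}$.

The second says that if a success probability exceeds $1/2$ and Gaussian noise barely lowers it, then it stays above $1/2$ under a shift much larger than the noise.

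*Lemma 4.5:* For all $\kappa\in(0,\frac12)$ and $\Lambda>0$ there is $\eta>0$ with the following property. Let $H=\Phi\circ\psi$, where $\psi:\mathbb R\to\mathbb R$ is concave and nondecreasing, and let $\lambda\in[\frac12,1]$. If
$$\mathbb EH(\lambda z)\ge\max\{H(0),\tfrac12+\kappa\}-\eta,$$
then $H(-\Lambda)\ge\frac12+\frac\kappa2$.

Fix $\kappa\in(0,\frac12)$. We choose the following constants in order. They depend only on $\kappa$.

- Let $a=\Phi^{-1}(\frac12+\frac\kappa4)$, $L=L(a)$ and $\tau=\Phi(-L)$.
- Choose a positive integer $\Lambda$ with $\Phi(-\Lambda/2)\le\kappa\tau/16$, and take $\eta$ from Lemma 4.5.
- Choose an integer $N\ge\Lambda$ with $1/N+2\Phi(-N)\le\eta/2$. Let $W=\{j/N:j\in\mathbb Z,\ |j|\le N^2\}$, so that $-\Lambda\in W$.
- Choose $\delta\in(0,1)$ with $\omega\triangleq C_0\delta^{1/6}\le\min\{\kappa\tau/16,\ \eta/(2|W|)\}$.

For a center $\mathbf c$ and a radius $R$, let $h_w(\mathbf g)\triangleq\Phi(\mathbf c^\top\mathbf g-f(\mathbf g)+Rw)$ and
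$$\mathbf b_w\triangleq\mathbb E[h_w\mathbf g],\qquad\Gamma_w\triangleq\frac{\mathbb E[h_w(\mathbf g\mathbf g^\top-I)]}{\sqrt2},\qquad M\triangleq\sum_{w\in W}\big(\mathbf b_w\mathbf b_w^\top+\Gamma_w^2\big).\tag{4}$$
The quantity $\|\mathbf b_w\|^2+\|\Gamma_w\|_F^2$ is the sum of the squared Hermite coefficients of $h_w$ of degrees one and two. It is at most 1 by Bessel's inequality. Hence $M\succeq0$ and $\operatorname{tr}M\le|W|$, in every dimension. Call a unit vector $\boldsymbol\theta$ *quiet* if $\boldsymbol\theta^\top M\boldsymbol\theta\le\delta$.

*Theorem 4.6:* Suppose that $\mathbf y^*=\mathbf c+\lambda R\boldsymbol\theta^*$, where $\lambda\in[\frac12,1]$ and $\boldsymbol\theta^*$ is quiet, and that
$$J(\mathbf y^*)\ge\max\{J(\mathbf c),\tfrac12+\kappa\}.$$
Then $J$ is concave on every segment in $\mathcal B(\mathbf c,2R)$ whose direction is quiet.

*Proof:* Let $H(w)=\mathbb Eh_w(\mathbf g)$. Then $H(0)=J(\mathbf c)$, and $\Phi^{-1}\circ H$ is nondecreasing and, by Lemma 4.2, concave.

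Let $\boldsymbol\theta$ be quiet and $w\in W$. The function $F_{\mathbf c,\boldsymbol\theta}(\cdot,Rw)$ is quasi-concave by Lemma 4.2. For this function, the moment expression in Lemma 4.4 equals
$$(\mathbf b_w^\top\boldsymbol\theta)^2+(\boldsymbol\theta^\top\Gamma_w\boldsymbol\theta)^2\le\boldsymbol\theta^\top M\boldsymbol\theta\le\delta .$$
Therefore
$$\mathbb E\big|F_{\mathbf c,\boldsymbol\theta}(z,Rw)-H(w)\big|\le\omega.\tag{5}$$

**Step 1: A margin at the center.** We have $J(\mathbf y^*)=\mathbb EF_{\mathbf c,\boldsymbol\theta^*}(z,R\lambda z)$. For $|z|\le N$, round $\lambda z$ up to a point of $W$. Monotonicity in the second argument gives
$$F_{\mathbf c,\boldsymbol\theta^*}(z,R\lambda z)\le H(\lambda z+1/N)+\sum_{w\in W}\big|F_{\mathbf c,\boldsymbol\theta^*}(z,Rw)-H(w)\big|.$$
The laws of $\lambda z$ and $\lambda z+1/N$ are within $1/N$ in total variation. By (5),
$$J(\mathbf y^*)\le\mathbb EH(\lambda z)+1/N+2\Phi(-N)+|W|\omega\le\mathbb EH(\lambda z)+\eta .$$
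Lemma 4.5 now gives $H(-\Lambda)\ge\frac12+\frac\kappa2$.

**Step 2: The test holds throughout the ball.** Let $\mathbf y\in\mathcal B(\mathbf c,2R)$ and let $\boldsymbol\theta$ be quiet. The event $(\mathbf y-\mathbf c)^\top\mathbf g<-\Lambda R$ has probability at most $\Phi(-\Lambda/2)$. Outside it, $\Phi(\mathbf y^\top\mathbf g-f(\mathbf g))\ge h_{-\Lambda}(\mathbf g)$. By (5) and Step 1,
$$\mathbb E\big[F_{\mathbf y,\boldsymbol\theta}(z,0)\mathbf 1(z\ge L)\big]\ge\tau H(-\Lambda)-\omega-\Phi(-\Lambda/2)\ge\tau\big(\tfrac12+\tfrac{3\kappa}8\big)>\tau\Phi(a).$$
Thus $F_{\mathbf y,\boldsymbol\theta}(z,0)>\Phi(a)$ for some $z\ge L$. The same argument gives such a point with $z\le-L$. By quasi-concavity, $F_{\mathbf y,\boldsymbol\theta}(z,0)\ge\Phi(a)$ on $[-L,L]$.

Condition 1) of Theorem 4.1 therefore holds for any two points of the ball whose difference is parallel to $\boldsymbol\theta$. ■

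### C. Shrinking-ball approach

Let $D\subset\mathbb R^d$ be compact and convex. Suppose that $\mathbf c_0\in D$ and $D\subseteq\mathcal B(\mathbf c_0,R_0)$ with $R_0\ge1$. Let $\epsilon\in(0,\frac12)$, and put
$$k=8|W|/\delta,\qquad\rho=\tfrac13\sqrt{\delta/|W|},\qquad q=\sqrt{1-3\rho^2/4}\in[\tfrac12,1).$$

*Algorithm 4.7:* Start with an empty list and call Search$(\mathbf c_0,R_0)$. The procedure Search$(\mathbf c,R)$ is as follows.

1) *Record.* Add $\mathbf c$ to the list. If $R\le\epsilon$, return.
2) *Estimate.* Form $\hat M$ by replacing the expectations in (4) with fresh sample averages. Let $U$ be the span of its eigenvectors with eigenvalue above $\delta/4$, and let $\Pi$ be the orthogonal projection onto $U$. If $\dim U>k$, return.
3) *Ascend.* For each $\mathbf u$ in an $(\epsilon/4)$-net of $U\cap\mathcal B(\mathbf 0,R)$, define
$$D_{\mathbf u}=\{\mathbf y\in D\cap\mathcal B(\mathbf c,R):\|\Pi(\mathbf y-\mathbf c)-\mathbf u\|\le\epsilon/4\},$$
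$$J_{\mathbf u}(\mathbf y)=J\big(\mathbf c+\mathbf u+(I-\Pi)(\mathbf y-\mathbf c)\big).$$
If $D_{\mathbf u}\neq\emptyset$, run the method of (F4) for $J_{\mathbf u}$ on $D_{\mathbf u}$ and add its output to the list.
4) *Shrink.* Take a $(\rho R/2)$-net of $U\cap\mathcal B(\mathbf 0,R)$ that contains $\mathbf 0$. For each $\mathbf u$ in it, call Search$(\mathrm{proj}_D(\mathbf c+\mathbf u),qR)$.

*Theorem 4.8:* With suitable sample sizes, Algorithm 4.7 uses $\mathrm{poly}(d)(R_0/\epsilon)^{C_1(\kappa)}$ operations, evaluations of $f$, and feasibility tests and projections for the sets $D$ and $D_{\mathbf u}$. If $\max_DJ\ge\frac12+\kappa$, then with probability at least $0.98$ the list contains $\mathbf y\in D$ with $J(\mathbf y)\ge\max_DJ-\epsilon$.

*Proof:* The recursion has depth $\ell=O_\kappa(\log(R_0/\epsilon))$. Using grids in $U$, each call has $O_\kappa(1)$ children and $O_\kappa((R_0/\epsilon)^k)$ ascent runs. The total number of calls and runs is thus $(R_0/\epsilon)^{O_\kappa(1)}$.

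Each entry of $\mathbf b_w$ and $\Gamma_w$ is the mean of a variable with second moment at most 1. By Markov's inequality, $O_\kappa(d^2\ell)$ samples give
$$\|\hat M-M\|\le\delta/8\tag{6}$$
in operator norm, with probability at least $1-1/(100\ell)$. Each ascent run uses $O(dR^2/\epsilon^2)$ steps. By (F4) and Markov's inequality, a run with a concave objective has gap at most $\epsilon/2$ with probability at least $0.99$. These choices give the stated cost.

For correctness, let $\mathbf y^*$ maximize $J$ on $D$. Say that a call is *good* if $\|\mathbf y^*-\mathbf c\|\le R$. The first call is good. A good call with $R\le\epsilon$ records a suitable point, because $J$ is 1-Lipschitz.

Consider a good call with $R>\epsilon$ in which (6) holds. Unit vectors in $U$ satisfy $\boldsymbol\theta^\top M\boldsymbol\theta>\delta/8$, so the trace bound gives $\dim U\le k$. Unit vectors in $U^\perp$ satisfy $\boldsymbol\theta^\top M\boldsymbol\theta\le3\delta/8$ and are quiet. If $\|\mathbf y^*-\mathbf c\|<R/2$, the child with $\mathbf u=\mathbf 0$ is good. Otherwise let $\boldsymbol\theta^*$ be the direction of $\mathbf y^*-\mathbf c$. There are two cases.

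*Case 1: $\boldsymbol\theta^*$ is not quiet.* Then
$$\sqrt\delta<\|M^{1/2}\boldsymbol\theta^*\|\le\sqrt{|W|}\,\|\Pi\boldsymbol\theta^*\|+\sqrt{3\delta/8},$$
so $\|\Pi\boldsymbol\theta^*\|\ge\rho$. Let $\mathbf u$ be the net point in Step 4 nearest to $\Pi(\mathbf y^*-\mathbf c)$. Then
$$\|\mathbf y^*-\mathbf c-\mathbf u\|^2\le(1-\rho^2)R^2+\rho^2R^2/4=q^2R^2.$$
Projection onto $D$ does not increase the distance to $\mathbf y^*$, so this child is good.

*Case 2: $\boldsymbol\theta^*$ is quiet.* Since $\mathbf c\in D$, we have $J(\mathbf c)\le J(\mathbf y^*)$, and Theorem 4.6 applies. Choose $\mathbf u$ in Step 3 with $\mathbf y^*\in D_{\mathbf u}$. The map $\mathbf y\mapsto\mathbf c+\mathbf u+(I-\Pi)(\mathbf y-\mathbf c)$ moves each point of $D_{\mathbf u}$ by at most $\epsilon/4$. Its images therefore lie in $\mathcal B(\mathbf c,2R)$, and their differences lie in $U^\perp$. Hence $J_{\mathbf u}$ is concave on $D_{\mathbf u}$ and within $\epsilon/4$ of $J$ there. With probability at least $0.99$, the run returns $\mathbf y$ with $J(\mathbf y)\ge J(\mathbf y^*)-\epsilon$.

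Follow one chain of good calls until it reaches Case 2 or radius at most $\epsilon$. The chain needs at most $\ell$ instances of (6) and one successful ascent. A union bound completes the proof. ■

### D. Proof of Theorem 2.4

Let $e=\min\{\epsilon/5,\kappa/2\}$, and note that $\Phi(-1/e)\le e$. Let $\mathbf x^*$ be an MPR strategy and $t^*=Q_\beta^*$. Compute a maximizer $\mathbf x^0$ of $\mathbf m^\top\mathbf x$ on $\mathcal X$, and put $\Delta(\mathbf x)=\mathbf m^\top(\mathbf x^0-\mathbf x)\ge0$.

We write $\hat Q$ for empirical quantiles. If an empirical distribution function has uniform error at most $e$, then
$$Q_{\alpha-e}(\mathbf x)\le\hat Q_\alpha(\mathbf x)\le Q_{\alpha+e}(\mathbf x).\tag{7}$$
We build a list of strategies that contains some $\mathbf x$ with
$$Q_{\beta-3e}(\mathbf x)\le(1+4e)t^*.\tag{8}$$

**Step 1: Finding the scale.** Let $s=\|B^\top(\mathbf x^0-\mathbf x^*)\|$. We have $Z_{\mathbf x^*}\ge\mathbf r^\top(\mathbf x^0-\mathbf x^*)$, and the right side has law $N(\Delta(\mathbf x^*),s^2)$. Hence $\Delta(\mathbf x^*)+s\Phi^{-1}(\beta)\le t^*$. Since $\Phi^{-1}(\beta)\ge2\kappa$,
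$$\Delta(\mathbf x^*)\le t^*,\qquad s\le t^*/(2\kappa).\tag{9}$$
Moreover, $Z_{\mathbf x^0}=Z_{\mathbf x^*}-\mathbf r^\top(\mathbf x^0-\mathbf x^*)$. A union bound gives
$$Q_{\beta-e}(\mathbf x^0)\le t^*+s/e\le t^*/(\kappa e).$$

Compute $t_0=\hat Q_{\beta-2e}(\mathbf x^0)$ from $O(e^{-2})$ samples. By (F5) and (7), with probability at least $0.99$,
$$Q_{\beta-3e}(\mathbf x^0)\le t_0\le t^*/(\kappa e).$$
If $t_0=0$, return $\mathbf x^0$. Otherwise put $\mathbf x^0$ on the list and rescale the rewards so that $t_0=1/(\kappa e^3)$. If $t_0\le t^*$, then $\mathbf x^0$ satisfies (8). In analyzing Step 2 we may therefore assume that $e^{-2}\le t^*<t_0$.

**Step 2: Enumerating the mean and the target.** For all integers $0\le i,j\le3t_0$, define
$$f_j(\mathbf g)=P^*(\mathbf m+B\mathbf g)-\mathbf m^\top\mathbf x^0-j,$$
$$D_i=\{B^\top\mathbf x:\mathbf x\in\mathcal X,\ \Delta(\mathbf x)\le i,\ \|B^\top(\mathbf x-\mathbf x^0)\|\le t_0/\kappa\}.$$
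Run Algorithm 4.7 on $(f_j,D_i)$ with margin $\kappa/2$, accuracy $e$, center $B^\top\mathbf x^0$ and radius $t_0/\kappa$. The function $f_j$ is convex, and evaluating it means solving an ordinary MDP. All projections and feasibility tests are convex programs in $\mathbf x$ with linear and quadratic data. For each output, add to the list a preimage $\mathbf x$ that satisfies the constraints of $D_i$.

The objective associated with $f_j$ satisfies
$$J_j(B^\top\mathbf x)=\Pr\{Z_{\mathbf x}+g_0\le\Delta(\mathbf x)+j\}.$$
Consider $i=\lceil\Delta(\mathbf x^*)\rceil$ and $j=\lceil t^*-\Delta(\mathbf x^*)+1/e\rceil$. By (9), both lie in the enumerated range, and $B^\top\mathbf x^*\in D_i$. Also
$$J_j(B^\top\mathbf x^*)\ge\Pr\{Z_{\mathbf x^*}\le t^*,\ g_0\le1/e\}\ge\beta-e\ge\tfrac12+\tfrac\kappa2 .$$
By Theorem 4.8, with probability at least $0.98$ the list contains $\mathbf x$ with $\Delta(\mathbf x)\le i$ and $J_j(B^\top\mathbf x)\ge\beta-2e$. Discarding the event $g_0<-1/e$ gives
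$$Q_{\beta-3e}(\mathbf x)\le i+j+1/e\le t^*+4/e\le(1+4e)t^*,$$
which is (8).

**Step 3: Selection.** Draw fresh samples so that, with probability at least $0.99$, (7) holds for every strategy on the list. Return the strategy $\hat{\mathbf x}$ that minimizes $\hat Q_{\beta-4e}$. For $\mathbf x$ as in (8),
$$Q_{\beta-5e}(\hat{\mathbf x})\le\hat Q_{\beta-4e}(\hat{\mathbf x})\le\hat Q_{\beta-4e}(\mathbf x)\le Q_{\beta-3e}(\mathbf x)\le(1+4e)t^*.$$
This implies (1), with total failure probability at most $0.04$. There are $O(t_0^2)$ runs of Algorithm 4.7, each with $R_0/e=\kappa^{-2}e^{-4}$. The running time is therefore $\mathrm{poly}(n)\,\epsilon^{-C(\kappa)}$. ■

## V. Conclusion

We studied the smallest parametric regret that can be guaranteed with a given probability. For Gaussian rewards, this nonconvex criterion has a fully polynomial approximation scheme exactly when the fixed confidence level exceeds one half, unless NP ⊆ BPP. The result does not extend to log-concave priors, even with independent coordinates.

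The scheme settles a complexity question and is not a practical method. We have not made the exponent $C(\kappa)$ explicit, and the value implied by our proof is very large. Whether the exponent of $1/\epsilon$ can be made independent of $\kappa$ remains open.

## Appendix I
## Proofs of Lemmas 4.4 and 4.5

*Proof of Lemma 4.4:* Let $c=\mathbb EF(z)$. The set $\{F>c\}$ is an interval, possibly empty or unbounded. Hence there is a polynomial $q$ of degree at most two, with $\mathbb Eq(z)^2=1$, that is nonnegative on this set and nonpositive off it. Expand $q$ in the orthonormal basis $1,\ z,\ (z^2-1)/\sqrt2$. The Cauchy–Schwarz inequality gives
$$\mathbb E\big[|F-c|\,|q|\big]=\mathbb E[(F-c)q]\le\sqrt\delta .$$
Since $|F-c|\le1$, (F3) yields $\mathbb E|F-c|\le\sqrt\delta/\tau+C\sqrt\tau$ for every $\tau>0$. Take $\tau=\delta^{1/3}$. ■

*Proof of Lemma 4.5:* Suppose the claim fails. Then there are $\eta_k\to0$, $\lambda_k$ and $H_k=\Phi\circ\psi_k$ that satisfy the hypothesis, with $H_k(-\Lambda)<\frac12+\frac\kappa2$.

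Let $a_k+b_kw$ be a supporting line of $\psi_k$ at zero, so that $b_k\ge0$. Put $\tilde H_k(w)=\Phi(a_k+b_kw)\ge H_k(w)$. Then
$$\mathbb E\tilde H_k(\lambda_kz)=\Phi(\tilde a_k),\qquad\tilde a_k\triangleq a_k\big/\sqrt{1+\lambda_k^2b_k^2}.$$
The hypothesis gives $\Phi(\tilde a_k)\ge\frac12+\kappa-\eta_k$. For large $k$ we thus have $a_k\ge\tilde a_k>0$, and
$$\Phi(a_k)-\eta_k\le\mathbb EH_k(\lambda_kz)\le\Phi(\tilde a_k)\le\Phi(a_k).\tag{10}$$

Pass to a subsequence with $a_k\to a\in(0,\infty]$. Then $\Phi(a)\ge\frac12+\kappa$, and (10) gives $\tilde a_k\to a$. If $a$ is finite, this forces $b_k\to0$. If $a=\infty$, we use $\sqrt{1+b_k^2/4}\ge(1+b_k)/3$ to get
$$a_k-(\Lambda+1)b_k\ge(1+b_k)\big(\tilde a_k/3-\Lambda-1\big)\to\infty .$$
In both cases $\tilde H_k(-\Lambda-1)\to\Phi(a)$.

By monotonicity, $\tilde H_k-H_k\ge\kappa/4$ on $[-\Lambda-1,-\Lambda]$ for large $k$. The probability that $\lambda_kz$ lies in this interval is bounded away from zero. But (10) gives $\mathbb E(\tilde H_k-H_k)(\lambda_kz)\le\eta_k\to0$, a contradiction. ■
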